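# On the number of inner steps in right transforming iterations: a classification of block systems with positive definite PDE blocks

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Right transforming iterations solve a block system by means of $k$ steps of a subsolver with contraction rate $r$. They are known to converge once $k$ exceeds a threshold that depends on the system. We determine the worst-case threshold for symmetric subsolvers and every block structure that is linear in positive definite matrices, is regular for all admissible data, and has a determinant that depends on its PDE blocks.

If prescribed pairs of blocks are comparable up to a large factor $\kappa$ and $r^k\le1/2$, the worst-case spectral radius is of order $\kappa^\gamma r^k$. The exponent $\gamma$ is rational or infinite and depends only on the structure. A fixed $k$ suffices for all data if and only if constant left and right transformations produce a block triangular form with accretive diagonal blocks in which the PDE blocks have sectorial coefficients.

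The same exponent governs all algorithms, including randomized ones. When only products with the PDE blocks are counted, the optimal worst-case cost per digit is of order $1/\ln(1+1/(r\kappa^\gamma))$ for finite $\gamma$, $r\le1/2$, large $\kappa$ and high accuracy. Without a priori bounds on the blocks, the cost is either logarithmic or at least a power of the condition number. General KKT systems belong to the second class.

KEY WORDS: right transforming iterations; block preconditioners; KKT systems; inexact subsolvers; matrix-vector complexity

## 1. INTRODUCTION

Discretized optimization problems with a PDE constraint lead, directly or after linearization, to KKT systems

$$Kx=\begin{pmatrix}Q&S^*&B_1^*\\ S&0&B_2^*\\ B_1&B_2&C\end{pmatrix}\begin{pmatrix}y\\ \lambda\\ u\end{pmatrix}=b,\tag{1}$$

where $S$ represents the differential operator. Suppose that $k$ steps of a subsolver for $S$ act as $S(k)^{-1}$. A step of the right transforming (RT) iteration is then a defect correction with the matrix obtained from $K$ by replacing $S$ with $S(k)$.

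Linsenmann [11, Theorem 3.4] bounded the spectral radius of this iteration by $C_0(r+\varepsilon)^k/(1-r-\varepsilon)$ for large $k$, where $r$ is the rate of the subsolver. The constant $C_0$ involves $K^{-1}$. The required $k$ may therefore grow as a mesh size, a regularization parameter or a barrier parameter tends to zero. This raises three questions. For which block systems can $k$ be fixed once and for all? How fast must it grow otherwise? And could another method make better use of the same subsolver?

We answer them for matrices $\sum_jK_j\otimes X_j$ with fixed coefficients $K_j$ and positive definite blocks $X_j$ of arbitrary order. Some blocks, the PDE blocks, are treated by symmetric subsolvers. We assume that the matrix is regular for all admissible data and that its determinant depends on the PDE blocks. This covers (1) with positive definite $S$ and Hessian, as well as many other coupled systems. To every such structure we attach an exponent $\gamma$, defined by blocks whose order is at most the number of block rows, and prove the following worst-case results.

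- Under a priori bounds $X_j\prec\kappa X_l$ for prescribed pairs, the RT spectral radius is of order $\kappa^\gamma r^k$ for large $\kappa$ and $r^k\le1/2$ (Theorem 3.4).
- A fixed $k$ suffices exactly when $\gamma=0$. This happens exactly when constant transformations reveal a triangular and coercive form (Theorem 3.5).
- For $r\le1/2$, the quantity $r\kappa^\gamma$ determines, up to constants, how many products with the PDE blocks the best algorithm needs at high accuracy. This remains true when $r\kappa^\gamma$ is large and the RT iteration diverges (Theorem 4.4).

Transforming iterations are due to Wittum [17] and were carried over to PDE constrained optimization in [13]. Sufficient conditions on the inner accuracy are known for particular structures and methods: inexact saddle point iterations [2, 18], inexact constraint preconditioners [3], approximate nullspace iterations [10] and multi-step one-shot methods [4]. Parameter-robust norms are studied in [12, 19]. We are not aware of an earlier necessary and sufficient condition covering arbitrary block structures, or of matching bounds for all methods built on a given subsolver.

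Two tools come from other fields. Proposition 3.2 adapts the separation and triangularization arguments for noncommutative pencils of Volčič [16] and of Helton, Klep, McCullough and Volčič [8]. The quantity it controls is a structured stability radius in the spirit of Doyle [7]. Lemma 4.2 uses the hidden random matrix technique of [5, 15]. Related lower bounds for a single linear system are proved in [6, 14].

Section 2 introduces block structures and the RT scheme. Section 3 contains the rate and the classification, and Section 4 the complexity result. In Section 5 we compute $\gamma$ for KKT systems and discuss the scope of the results.

## 2. RIGHT TRANSFORMING ITERATIONS

### 2.1. Preliminaries

Matrices are complex, norms are Euclidean, $\varrho$ is the spectral radius, and $\prec$, $\preceq$ denote the Loewner order. We write $\operatorname{Re}A=(A+A^*)/2$ and $\operatorname{Im}A=(A-A^*)/(2\mathrm i)$. A matrix $A$ is *accretive* if $\operatorname{Re}A\succeq0$. It is *$\theta$-sectorial*, $0\le\theta<\pi/2$, if $|\arg v^*Av|\le\theta$ whenever $v^*Av\ne0$.

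**Definition 2.1.** *(Block structure)*
Fix matrices $K_1,\dots,K_g\in\mathbb C^{d\times d}$, an index $1\le p\le g$, Hermitian matrices $P_{p+1},\dots,P_g$ of a common size, and a set $\mathcal B$ of index pairs. For a tuple $X=(X_1,\dots,X_g)$ of matrices of any order $n$, put

$$K(X):=\sum_{j=1}^gK_j\otimes X_j .$$

We call $X_1,\dots,X_p$ the *PDE blocks* and the others the *exact blocks*. A Hermitian tuple is *admissible* if

$$X_j\succ0\quad(1\le j\le g),\qquad\sum_{j>p}P_j\otimes X_j\succ0 .\tag{2}$$

The second condition may be absent. The class $\mathcal X(\kappa)$ consists of the admissible tuples with $X_j\prec\kappa X_l$ for all $(j,l)\in\mathcal B$. The class $\mathcal X(\infty)$ consists of all admissible tuples. ◇

An arbitrary exact block $B$ and its adjoint are included by writing $B=X_a-X_{a+1}+\mathrm i(X_{a+2}-X_{a+3})$. The second condition in (2) can express positive definiteness of the Hessian in (1). If the control has smaller dimension than the state, we pad $B_1,B_2$ with zeros and $C$ with an identity.

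A *perturbation* is a Hermitian tuple $Z$ with $Z_j=0$ for $j>p$. Its relative size is

$$|Z|_X:=\max_{j\le p}\|X_j^{-1/2}Z_jX_j^{-1/2}\| .$$

**Assumption 2.2.** *(a) $K(X)$ is regular for every admissible $X$. (b) There are an admissible $Y$ and a perturbation $Z$ with $\det K(Y+Z)\ne\det K(Y)$.* ◇

Part (b) only excludes structures whose determinant does not involve the PDE blocks.

For each order, $\mathcal X(\kappa)$ is an open convex cone. The class is preserved by $X\mapsto X\otimes I$ and by $X\mapsto V^*XV$ for injective $V$, both applied blockwise. If it is nonempty, it therefore contains tuples of every order. Moreover, if $X'$ and $X\in\mathcal X(\kappa)$ have the same exact blocks, then

$$aX_j\preceq X_j'\preceq a'X_j\ \ (j\le p),\quad 0<a\le1\le a'\quad\Longrightarrow\quad X'\in\mathcal X(\kappa a'/a).\tag{3}$$

### 2.2. Iterative scheme

**Assumption 2.3.** *For $j\le p$, the subsolver for $X_jz=f$ is $z\mapsto z+N_j(f-X_jz)$ with Hermitian $N_j$. Its iteration matrix $\mathfrak S_j=I-N_jX_j$ satisfies $\varrho(\mathfrak S_j)\le r$, where $0<r<1$.* ◇

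Symmetric multigrid cycles are typical examples. Starting from zero, $k$ steps give $X_j(k)^{-1}f$, where

$$X_j(k):=X_j(I-\mathfrak S_j^k)^{-1}=X_j^{1/2}(I-\Sigma_j^k)^{-1}X_j^{1/2},\qquad\Sigma_j:=I-X_j^{1/2}N_jX_j^{1/2}.$$

Set $X_j(k):=X_j$ for $j>p$. Since $\Sigma_j$ is Hermitian with $\|\Sigma_j\|\le r$, the tuple $X(k)$ is admissible, and

$$E:=X(k)-X\quad\text{satisfies}\quad|E|_{X(k)}\le r^k .\tag{4}$$

The RT scheme and its iteration matrix are

$$x^{(i+1)}=x^{(i)}+K(X(k))^{-1}\big(b-K(X)x^{(i)}\big),\qquad L_{RT}(k)=K(X(k))^{-1}K(E).\tag{5}$$

For (1), this is the scheme of [11]: multiplying out its preconditioner $M_1(k)K_R(k)^{-1}$ gives $K(X(k))$.

## 3. CONVERGENCE RESULTS FOR RIGHT TRANSFORMATIONS

By Assumption 2.2, small Hermitian perturbations cannot make $K$ singular. The relevant quantity is the distance to singularity in imaginary directions. For $\kappa\le\infty$ with $\mathcal X(\kappa)\neq\emptyset$, let

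$$\eta(\kappa):=\min\Big(1,\ \inf\big\{|Z|_Y:\ Y\in\mathcal X(\kappa)\text{ of order }n\le d,\ \det K(Y+\mathrm iZ)=0\big\}\Big),\tag{6}$$

where $Z$ ranges over perturbations. This function is nonincreasing, and $\eta(\infty)=\lim_{\kappa\to\infty}\eta(\kappa)$.

Since $n$ is bounded in (6), $\eta$ is semialgebraic by the Tarski–Seidenberg theorem. A finite semialgebraic function on a half-line either vanishes for large arguments or is asymptotic to a nonzero multiple of a rational power [9, Appendix A.2]. This justifies the following definition.

**Definition 3.1.** *(Exponent)*
If $\eta(\kappa)=0$ for some finite $\kappa$, set $\gamma:=\infty$. Otherwise, $\gamma\ge0$ is the rational number for which $\kappa^\gamma\eta(\kappa)$ has a positive finite limit. ◇

Regularity for blocks of order at most $d$ forces coercivity for blocks of every order.

**Proposition 3.2.** *Let $\kappa\le\infty$ and $\eta:=\eta(\kappa)>0$. There are regular $K_L,K_R\in\mathbb C^{d\times d}$ such that all $K_LK_jK_R$ are block upper triangular with a common partition, and each diagonal block $A(X)=\sum_jA_j\otimes X_j$ satisfies*

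$$\operatorname{Re}A(X+\mathrm iZ)\succeq0\tag{7}$$

*for all $X\in\mathcal X(\kappa)$ of any order and all perturbations with $|Z|_X\le\eta$.*

*Proof.* We proceed in four steps.

(i) Triangularization:
Call the coefficients *reducible* if there are subspaces with $0<\dim\mathcal U=\dim\mathcal V<d$ and $K_j\mathcal U\subset\mathcal V$ for all $j$. Bases adapted to $\mathcal U$ and $\mathcal V$ then give a block triangular form with square diagonal blocks. Repeating this yields irreducible diagonal blocks.

Let $K'$ be one of them, of size $d'\le d$. It suffices to find a regular $D$ such that $A_j:=DK_j'$ satisfies (7). The matrices $D$ for the different blocks can then be absorbed into $K_L$.

(ii) Separation:
Put $e:=\sum_{a=1}^{d'}e_a\otimes e_a$. The set

$$\big\{K'(Y+\mathrm iZ)e:\ Y\in\mathcal X(\kappa)\text{ of order }d',\ |Z|_Y<\eta\big\}$$

is nonempty and convex, because $|Z|_Y<\eta$ means $\pm Z_j\prec\eta Y_j$. By (6), it does not contain zero. Hence some nonzero real linear functional is nonnegative on it. Every such functional has the form $w\mapsto\operatorname{Re}e^*(D\otimes I)w$ with $D\ne0$. For all pairs above we thus have

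$$\operatorname{Re}e^*A(Y+\mathrm iZ)e\ge0.\tag{8}$$

(iii) Arbitrary order:
Let $X,Z$ be as in (7), of order $n$. Any $x\in\mathbb C^{d'}\otimes\mathbb C^n$ equals $(I\otimes V)e$ for some $V\in\mathbb C^{n\times d'}$. Therefore

$$x^*A(X+\mathrm iZ)x=e^*A(V^*XV+\mathrm iV^*ZV)e .$$

Take $Y^0\in\mathcal X(\kappa)$ of order $d'$. For $\tau>0$, inequality (8) applies to the pair $(V^*XV+\tau Y^0,V^*ZV)$. Letting $\tau\to0$ proves (7).

(iv) Regularity of $D$:
The spaces $\mathcal U:=\ker D^*$ and $\mathcal V:=\ker D$ have the same dimension, which is less than $d'$. Let $v\in\mathcal U$, and let $X\in\mathcal X(\kappa)$ have order one. Then $v^*DK'(X)v=0$. Since $DK'(X)$ is accretive, its Hermitian part annihilates $v$, so that

$$DK'(X)v=-K'(X)^*D^*v=0 .$$

These tuples $X$ form a nonempty open subset of $\mathbb R^g$. Hence $K_j'\mathcal U\subset\mathcal V$ for every $j$, and irreducibility gives $\mathcal U=\{0\}$. □

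All lower bounds will be built from the following examples of bounded order.

**Lemma 3.3.** *Under Assumption 2.2, there are $n_0$, $\kappa_0$ and $C$ with the following property. For every $\kappa\ge\kappa_0$ there exist $Y\in\mathcal X(\kappa/3)$ of order at most $n_0$, a perturbation with $|Z|_Y\le1$, and $t\in\mathbb C\setminus\{0\}$ such that*

$$\det K(Y+tZ)=0,\qquad|t|\le C\kappa^{-\gamma}.\tag{9}$$

*For $\gamma=\infty$, the last condition means that $|t|$ can be made arbitrarily small.*

*Proof.* If $\gamma>0$, then $\eta(\kappa/3)<1$ for large $\kappa$. Take an almost minimizing pair in (6) and normalize its perturbation, which is nonzero by Assumption 2.2(a).

If $\gamma=0$, take the pair in Assumption 2.2(b) and normalize $Z$. The polynomial $t\mapsto\det K(Y+tZ)$ is nonconstant and has a nonzero root. This one triple serves for all large $\kappa$. □

**Theorem 3.4. Worst-case rate of the RT scheme**
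*Let Assumption 2.2 hold. There are positive constants $c,C,\kappa_0$, depending only on the block structure, such that for $\kappa_0\le\kappa<\infty$ and $r^k\le1/2$,*

$$c\,\kappa^\gamma r^k\ \le\ \sup\varrho(L_{RT}(k))\ \le\ C\,\kappa^\gamma r^k .\tag{10}$$

*The supremum is over all $X\in\mathcal X(\kappa)$ of any order and all subsolvers satisfying Assumption 2.3. It is infinite if $\gamma=\infty$.*

*Proof.* Steps (i) and (ii) concern finite $\gamma$.

(i) Representation of the error:
Put $\widetilde X:=X(k)$ and $\delta:=r^k$. By (3) and (4), $\widetilde X\in\mathcal X(3\kappa)$. Apply Proposition 3.2 with $21\kappa$, and write $\eta:=\eta(21\kappa)$. For a diagonal block, set

$$\widetilde A:=A(\widetilde X),\qquad H:=\operatorname{Re}\widetilde A\succeq0,\qquad F:=A(E)=\widetilde A-A(X).$$

By (3), the tuples $\widetilde X\pm\frac{3}{4\delta}E$ belong to $\mathcal X(21\kappa)$. Applying (7) to them and to $\widetilde X\pm\mathrm i\frac\eta\delta E$ gives

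$$\pm\operatorname{Re}F\preceq\tfrac43\delta H,\qquad\pm\operatorname{Im}F\preceq\tfrac\delta\eta H .$$

In particular, $F$ and $F^*$ vanish on $\ker H$. With the pseudoinverse $H^\dagger$, define $\Gamma:=(H^\dagger)^{1/2}F(H^\dagger)^{1/2}$. Since $\eta\le1$ and $\delta\le1/2$, we obtain

$$F=H^{1/2}\Gamma H^{1/2},\qquad\|\Gamma\|\le\omega:=\frac{3\delta}{\eta},\qquad\operatorname{Re}A(X)\succeq\tfrac13H.\tag{11}$$

(ii) Upper bound:
Let $T:=H^{1/2}\widetilde A^{-1}H^{1/2}$. If $\widetilde Ax=H^{1/2}f$, then

$$\|H^{1/2}x\|^2=\operatorname{Re}x^*\widetilde Ax\le\|H^{1/2}x\|\,\|f\|.$$

Thus $\|T\|\le1$. The matrices $\widetilde A^{-1}F$ and $T\Gamma$ have the same nonzero eigenvalues. Moreover, $L_{RT}(k)$ is similar to a block triangular matrix with diagonal blocks $\widetilde A^{-1}F$. Hence $\varrho(L_{RT}(k))\le\omega\le C\kappa^\gamma r^k$.

(iii) An inequality for matrices of bounded order:
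If $M_0,M_1$ have order at most $dn_0$, then

$$\varrho(M_1)\le C\varrho_*,\qquad\varrho_*:=\max_{0\le s\le1}\varrho(M_0+sM_1).\tag{12}$$

Indeed, the sum of the principal $l\times l$ minors of $M_0+sM_1$ is a polynomial in $s$ of degree at most $l$. On $[0,1]$ it is bounded by $2^{dn_0}\varrho_*^l$. Its coefficient of $s^l$ is the corresponding sum $c_l$ for $M_1$. Equivalence of norms on polynomials of bounded degree gives $|c_l|\le C\varrho_*^l$. Now (12) follows from the root bound $\varrho(M_1)\le2\max_l|c_l|^{1/l}$.

(iv) Lower bound:
Take $(Y,Z,t)$ from Lemma 3.3, and let $Y'$ be the perturbation with $Y_j'=Y_j$ for $j\le p$. Put

$$M_0:=K(Y)^{-1}K(Y'),\qquad M_1:=K(Y)^{-1}K(Z).$$

The matrix $M_1$ has the eigenvalue $-1/t$. By (12), some $s\in[0,1]$ satisfies $\varrho(M_0+sM_1)\ge c/|t|$. Define

$$E:=\tfrac12r^k(Y'+sZ),\qquad X:=Y-E .$$

Then $0\preceq E_j\preceq r^kY_j$. Thus $X$ is admissible, and $X\in\mathcal X(\kappa)$ if $r^k\le1/2$.

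The matrix $I-Y_j^{-1}X_j$ is self-adjoint in the $X_j$ inner product and has spectrum in $[0,r^k]$. Let $\mathfrak S_j$ be its nonnegative $k$-th root, and set $N_j:=(I-\mathfrak S_j)X_j^{-1}$. These subsolvers satisfy Assumption 2.3 and give $X(k)=Y$. Consequently,

$$\varrho(L_{RT}(k))=\tfrac12r^k\varrho(M_0+sM_1)\ge\frac{c\,r^k}{2|t|}.\tag{13}$$

Together with (9), this completes the proof. □

For fixed $r$ and finite $\gamma$, the threshold beyond which the scheme converges throughout $\mathcal X(\kappa)$ is therefore

$$k=\gamma\,\frac{\ln\kappa}{\ln(1/r)}+\mathcal O(1).$$

We now identify the structures for which it stays bounded.

**Theorem 3.5. Classification**
*Let Assumption 2.2 hold. The following statements are equivalent.*

*(a) For some $r$ and $k$, scheme (5) converges for all admissible $X$ and all subsolvers satisfying Assumption 2.3.*

*(b) $\gamma=0$.*

*(c) There are regular $K_L,K_R\in\mathbb C^{d\times d}$ and $\theta<\pi/2$ such that all $K_LK_jK_R$ are block upper triangular with a common partition, and in each diagonal block*

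- *the coefficients $A_1,\dots,A_p$ are $\theta$-sectorial,*
- *the exact part $\sum_{j>p}A_j\otimes X_j$ is accretive for all admissible $X$.*

*If they hold, then for all admissible $X$, all $r<1$ and all $k\ge1$,*

$$\varrho(L_{RT}(k))\le\frac{r^k}{\cos\theta}.\tag{14}$$

*Otherwise, $\varrho(L_{RT}(k))$ is unbounded over the admissible data for every fixed $r$ and $k$.*

*Proof.* (i) The construction leading to (13) gives admissible data for every $r$ and $k$. If $\gamma>0$, Lemma 3.3 provides arbitrarily small $|t|$. This proves unboundedness for $\gamma>0$, and hence (a)⇒(b).

(ii) If $\gamma=0$, then $\eta:=\eta(\infty)>0$, and Proposition 3.2 applies with $\kappa=\infty$. Admissibility is preserved when the PDE blocks are scaled individually and the exact blocks jointly. Letting the PDE blocks tend to zero in (7) shows that the exact part is accretive.

Next take order one with $X_j=1$ and $Z_j=\pm\eta$ for one $j\le p$, and let all other blocks tend to zero. This gives $\operatorname{Re}A_j\succeq\pm\eta\operatorname{Im}A_j$. Thus (c) holds with $\cot\theta=\eta$.

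(iii) Assume (c). For a diagonal block, define $\widetilde A$, $H$ and $F$ as in the preceding proof. By (4) and simultaneous diagonalization, for $j\le p$ we can write

$$X_j(k)=\sum_lw_lw_l^*,\qquad E_j=\sum_l\delta_lw_lw_l^*,\qquad|\delta_l|\le r^k .$$

Each number $x^*(A_j\otimes w_lw_l^*)x$ lies in the sector of angle $\theta$. Summing, and using accretivity of the exact part, we get

$$|x^*Fx|\le\frac{r^k}{\cos\theta}\,x^*Hx\qquad\text{for all }x.\tag{15}$$

Let $Fx=\zeta\widetilde Ax$ with $x\ne0$. If $x^*Hx>0$, then (15) and $|x^*\widetilde Ax|\ge x^*Hx$ give $|\zeta|\le r^k/\cos\theta$. If $x^*Hx=0$, then $Fx=0$, because (15) bounds $\pm\operatorname{Re}F$ and $\pm\operatorname{Im}F$ by a multiple of $H$. In that case $\zeta=0$. This proves (14), which implies (a). □

One consequence is that the PDE blocks can be examined one at a time.

**Corollary 3.6.** *Let Assumption 2.2 hold. Suppose that, for each $j\le p$, statement (a) holds when $X_j$ alone is treated inexactly. Then it holds when all PDE blocks are treated inexactly.*

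*Proof.* Each of the $p$ structures has $\eta(\infty)>0$. This follows from Theorem 3.5, or directly from (6) if the determinant does not depend on $X_j$.

Fix an irreducible diagonal block $K'$. The proofs of Proposition 3.2 and Theorem 3.5 give regular matrices $D_j$ such that $(D_j\otimes I)K'(X)$ is accretive for all admissible $X$ and $D_jK_j'$ is sectorial. Choose $c_j>0$ for which $D:=\sum_jc_jD_j$ is regular. Then the exact part, multiplied by $D$, is accretive, and so is each $D_lK_j'$ with $j,l\le p$.

If $\operatorname{Re}v^*DK_j'v=0$, it follows that $\operatorname{Re}v^*D_jK_j'v=0$, and hence $K_j'v=0$. An accretive matrix that vanishes on the kernel of its Hermitian part is sectorial. Thus (c) holds. □

## 4. COMPLEXITY RESULT FOR ARBITRARY ALGORITHMS

We now allow any method that has access to the subsolvers.

**Definition 4.1.** *(Cost)*
A problem consists of $X\in\mathcal X(\kappa)$, subsolvers satisfying Assumption 2.3, and a right hand side $b$. We require the condition numbers of $K(X)$ and $K(X(1))$ to be at most $1/\epsilon$.

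An algorithm is given the block structure, $\kappa,r,\epsilon,b$, all exact blocks and all matrices $N_j$. Computations with these data are free. It accesses the PDE blocks through adaptively chosen products $v\mapsto X_jv$ and may be randomized.

We denote by $\operatorname{cost}(\kappa,r,\epsilon)$ the least number of products with which some algorithm returns, for every problem, a vector $\widehat x$ satisfying $\|\widehat x-x\|\le\epsilon\|x\|$ with probability at least $1/2$. Here $x=K(X)^{-1}b$. ◇

For the lower bound, let $W$ be a Gaussian Hermitian (GUE) matrix of order $\ell$ with entry variance $1/\ell$. Its law is unitarily invariant. As $\ell\to\infty$, its norm tends to $2$ and its spectral distribution tends to the semicircle law $\sigma$ on $[-2,2]$, both in probability [1].

For bounded continuous $\varphi$ and deterministic orthogonal projectors $\Pi$ of bounded rank, it follows that

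$$\Big\|\Pi\varphi(W)\Pi-\Big(\int\varphi\,d\sigma\Big)\Pi\Big\|\to0\quad\text{in probability}.\tag{16}$$

Indeed, given the eigenvalues, $u^*\varphi(W)v$ has mean $u^*v\operatorname{tr}\varphi(W)/\ell$ and variance $\mathcal O(1/\ell)$ for unit vectors $u,v$.

**Lemma 4.2.** *Fix $q\in\mathbb N_0$ and $z\in\mathbb C\setminus[-3,3]$, and put $w:=(W-z)^{-1}e_1$. If an algorithm computes $\widehat w$ from $q$ products with $W$, then*

$$\|\widehat w-w\|\ge(1+|z|)^{-q-1}\|w\|$$

*with probability tending to one as $\ell\to\infty$, uniformly over all algorithms.*

*Proof.* The Stieltjes transform $\mu:=\int(s-z)^{-1}d\sigma(s)$ satisfies $\mu+1/\mu=-z$ and $|\mu|<1$. Hence $|\mu|>1/(1+|z|)$. Taking imaginary parts, and using continuity for real $z$, gives

$$\int|s-z|^{-2}\,d\sigma(s)=\frac{|\mu|^2}{1-|\mu|^2}.$$

Condition on the randomness of the algorithm. We may assume that its queries $v_1,\dots,v_q$ are orthonormal. Add a further orthonormal vector $v_{q+1}$, determined by the answers, such that $\widehat w\in\operatorname{span}(v_1,\dots,v_{q+1})$.

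Let the columns of $U_i$ be an orthonormal basis of $\{v_1,\dots,v_i\}^\perp$, chosen as a function of the history. Given the first $i$ answers, $W_i:=U_i^*WU_i$ is a GUE matrix of order $\ell-i$ with entry variance $1/\ell$. This follows by induction: after a unitary change of basis, a query reveals one row and column, and these are independent of the remaining entries.

For $w_i:=U_i^*w$, the equation $(W-z)w=e_1$ yields

$$(W_i-z)w_i=f_i:=U_i^*e_1-\sum_{a\le i}(v_a^*w)\,U_i^*Wv_a .$$

Both $f_i$ and the unit vector $u:=U_i^*v_{i+1}$ lie in a subspace of dimension at most $i+2$ that is determined by the first $i$ answers. Apply (16) conditionally to this subspace, with bounded continuous functions that agree with $(s-z)^{-1}$ and $|s-z|^{-2}$ on $[-3,3]$. With errors tending to zero in probability,

$$|u^*w_i|\le(|\mu|+o(1))\|f_i\|,\qquad\|w_i\|^2\ge\Big(\frac{|\mu|^2}{1-|\mu|^2}-o(1)\Big)\|f_i\|^2 .$$

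By unitary invariance, these estimates are uniform over histories. Therefore

$$\|w_{i+1}\|^2=\|w_i\|^2-|u^*w_i|^2\ge(|\mu|^2-o(1))\|w_i\|^2,\qquad0\le i\le q .$$

Since $w_0=w$ and $\|\widehat w-w\|\ge\|w_{q+1}\|$, the assertion follows. □

The matching algorithm applies to finite $\gamma$ and $r\le1/2$. It uses the quantities in steps (i) and (ii) of the proof of Theorem 3.4 with $k=1$. Since $X_j(1)=N_j^{-1}$, the matrices $\widetilde A$, $H$ and $T$ are known. A product with $\Gamma$ or $\Gamma^*$ costs at most $pd$ products with PDE blocks.

**Algorithm 4.3. Right transformations for a general block structure**

> *% Pre-processing:*
> Transform the system to block triangular form with $K_L$ and $K_R$.
>
> *% Back substitution:*
> `for` each diagonal block, from the last to the first
>
> 1. Form its right hand side $f$ from the components already computed.
> 2. With $R:=I-T\Gamma$, solve $Rw=H^{1/2}\widetilde A^{-1}f$ to relative error $\epsilon^5$, starting from zero:
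>    - if $\omega\le1/2$, iterate $w\leftarrow H^{1/2}\widetilde A^{-1}f+T\Gamma w$;
>    - otherwise, multiply from the left by $M^{-1/2}$, where $M:=I+\omega^2TT^*$, and apply conjugate gradients to the normal equations.
> 3. Set the current component to $\widetilde A^{-1}(f+H^{1/2}\Gamma w)$.
>
> `end`
>
> Multiply the result by $K_R\otimes I$.

For $\omega\le1/2$, step 2 is the RT iteration for the diagonal block, written in the variable $w=H^{1/2}x$.

**Theorem 4.4. The RT rate determines the complexity**
*Let Assumption 2.2 hold. There are positive constants $c,C,\kappa_0$, depending only on the block structure, with the following property. Let $\kappa_0\le\kappa<\infty$ and $0<r\le1/2$, and let $\epsilon$ be sufficiently small, depending on the structure, $\kappa$ and $r$. If $\gamma<\infty$, then*

$$c\,\frac{\ln(1/\epsilon)}{\ln\big(1+\frac1{r\kappa^\gamma}\big)}\ \le\ \operatorname{cost}(\kappa,r,\epsilon)\ \le\ C\,\frac{\ln(1/\epsilon)}{\ln\big(1+\frac1{r\kappa^\gamma}\big)}.\tag{17}$$

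*If $\gamma=\infty$, then $\operatorname{cost}(\kappa,r,\epsilon)\ge\epsilon^{-a}$ for some $a>0$ independent of $\epsilon$.*

*Proof.* We divide the proof into five steps.

(i) Accuracy of Algorithm 4.3:
The transformed matrices for $X$ and $X(1)$, and hence their diagonal blocks, have condition numbers at most $\Lambda:=\operatorname{cond}(K_L)\operatorname{cond}(K_R)/\epsilon$.

Let $x'$ solve the current diagonal system $A(X)x'=f$. By (11), $w=H^{1/2}x'$ solves the equation in step 2, and step 3 maps it to $x'$. Since $\|H\|\le\|\widetilde A\|$, the computed component has relative error at most $\omega\Lambda\epsilon^5\le\epsilon^3$ for small $\epsilon$.

Write $\mathbf Ax=\mathbf b$ for the whole transformed system and $\widehat x$ for the computed vector. The component estimates give

$$\|\mathbf A\widehat x-\mathbf b\|\le2\epsilon^3\|\mathbf A\|\,\|\widehat x\|,\qquad\text{hence}\qquad\|\widehat x-x\|\le4\epsilon^3\Lambda\|x\|$$

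for small $\epsilon$. After multiplication by $K_R\otimes I$, the relative error is at most $4\epsilon^3\Lambda\operatorname{cond}(K_R)\le\epsilon$.

(ii) Cost of Algorithm 4.3:
If $\omega\le1/2$, the fixed point iteration contracts by the factor $\omega$, and $\ln(1/\omega)\ge\frac12\ln(1+1/\omega)$.

For $\omega>1/2$, put $T_X:=H^{1/2}A(X)^{-1}H^{1/2}$. The argument that gave $\|T\|\le1$, combined with the last inequality in (11), gives $\|T_X\|\le3$. The resolvent identity reads $T_X=T+T\Gamma T_X$. Thus $RT_X=T$ and $R^{-1}=I+T_X\Gamma$. It follows that

$$RR^*\preceq2M,\qquad R^{-1}M(R^{-1})^*=R^{-1}(R^{-1})^*+\omega^2T_XT_X^*\preceq2(1+3\omega)^2I .$$

Therefore $\operatorname{cond}(M^{-1/2}R)\le2(1+3\omega)$, and conjugate gradients need $\mathcal O(\omega\ln(\omega/\epsilon))$ steps.

In both cases the cost is at most $C\ln(1/\epsilon)/\ln(1+1/\omega)$ for small $\epsilon$. Since $\omega\le Cr\kappa^\gamma$, the upper bound in (17) follows.

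(iii) Hard problems:
Take $(Y,Z,t)$ from Lemma 3.3 and a unit null vector $v$ of $K(Y+tZ)$. Define

$$X:=Y\otimes I_\ell+\tfrac r3\,Z\otimes W,\qquad N_j:=(Y_j\otimes I_\ell)^{-1},\qquad b:=\tfrac r3\,K(Z)v\otimes e_1 .$$

The data given to the algorithm do not depend on $W$. If $\|W\|\le3$, then Assumption 2.3 holds, and $X\in\mathcal X(\kappa)$ by (3). Diagonalizing $W$ shows that both condition numbers in Definition 4.1 are at most

$$\Lambda(Y,Z):=\max_{-r\le s\le r}\|K(Y+sZ)\|\ \max_{-r\le s\le r}\|K(Y+sZ)^{-1}\| .$$

This number is finite by Assumption 2.2(a) and is independent of $\ell$. The same assumption gives $z:=3t/r\notin[-3,3]$.

From $K(Y)v=-tK(Z)v$ we obtain

$$K(X)(v\otimes w)=\tfrac r3\,K(Z)v\otimes(W-z)w .$$

Hence the solution is $x=v\otimes w$ with $w=(W-z)^{-1}e_1$.

(iv) Lower bound for finite $\gamma$:
Let $\Lambda(Y,Z)\le1/\epsilon$, and suppose that an algorithm succeeds with $q$ products. Each product with a PDE block can be simulated by at most $n_0$ products with $W$. Whenever the output $\widehat x$ is accurate, $\widehat w:=(v^*\otimes I)\widehat x$ satisfies $\|\widehat w-w\|\le\epsilon\|w\|$. This happens with probability at least $1/2-o(1)$ as $\ell\to\infty$. Lemma 4.2 therefore implies

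$$(n_0q+1)\,\ln\big(1+3|t|/r\big)\ge\ln(1/\epsilon).\tag{18}$$

For small $\epsilon$, (9) and (18) give the lower bound in (17).

(v) Infinite $\gamma$:
Fix $\kappa$ and $r$. Let $\Lambda_*(\tau)$ be the infimum of $\Lambda(Y,Z)$ over all triples as in Lemma 3.3 with $|t|\le\tau$. This function is finite and semialgebraic for $\tau>0$. Hence $\Lambda_*(\tau)<\tau^{-1/a}$ for some $a>0$ and all small $\tau$.

Choose $\tau=\epsilon^a$. Then (18) applies and gives $n_0q+1\ge\frac r3\epsilon^{-a}\ln(1/\epsilon)$. Thus $q\ge\epsilon^{-a}$ for small $\epsilon$. □

If $\mathcal B=\emptyset$, then $\eta$ does not depend on $\kappa$, so $\gamma$ is $0$ or $\infty$. Theorems 3.5 and 4.4 then yield a dichotomy.

**Corollary 4.5.** *Let Assumption 2.2 hold, let $\mathcal B=\emptyset$, and fix $0<r\le1/2$. If the transformations in Theorem 3.5(c) exist, the cost is of order $\ln(1/\epsilon)$ as $\epsilon\to0$. Otherwise it is at least $\epsilon^{-a}$ for some $a>0$, however small $r$ is.* □

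## 5. EXAMPLES

### 5.1. Structures with exponent zero

Consider

$$\begin{pmatrix}S_1&B^*\\ B&-S_2\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}Q&S\\ S&-Q/\alpha\end{pmatrix},\quad\alpha>0,$$

with PDE blocks $S_1,S_2$ and $S$, respectively. In the first matrix, change the sign of the second row. In the second, exchange the rows and rescale to obtain

$$\begin{pmatrix}S&-Q/\sqrt\alpha\\ Q/\sqrt\alpha&S\end{pmatrix}.$$

Both satisfy Theorem 3.5(c) with $\theta=0$, so $\varrho(L_{RT}(k))\le r^k$ for every $k\ge1$. These two transformations are classical. Theorem 3.5 shows that, in our setting, constant transformations of this kind account for every structure with a uniform threshold.

### 5.2. General KKT systems

For $B_1=0$ and Hermitian $S$, eliminating $u$ from (1) gives

$$K=\begin{pmatrix}Q&S\\ S&-G\end{pmatrix},\qquad G=B_2^*C^{-1}B_2.\tag{19}$$

We regard $S$ as the PDE block and $Q,G\succ0$ as exact blocks.

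**Proposition 5.1.** *Structure (19) satisfies Assumption 2.2. Its exponent is*

*(a) $\gamma=1$ under the bounds $Q\prec\kappa S$ and $G\prec\kappa S$;*

*(b) $\gamma=1/2$ under the bounds $Q\prec\kappa G$ and $G\prec\kappa Q$;*

*(c) $\gamma=\infty$ without bounds.*

*Statement (c) also holds for (1) with $S\succ0$, a positive definite Hessian and arbitrary $B_2$.*

*Proof.* (i) Lower bounds for $\eta$:
After a congruence we may assume $S=I$. Suppose that $(y,\lambda)\neq0$ satisfies

$$Qy+(I+\mathrm iZ)\lambda=0,\qquad(I+\mathrm iZ)y=G\lambda$$

with Hermitian $Z$. Both components are then nonzero. With $a:=y^*Qy$ and $a':=\lambda^*G\lambda$, we have

$$0<2\sqrt{aa'}\le a+a'=\operatorname{Re}\big(\mathrm i\lambda^*Zy-\mathrm iy^*Z\lambda\big)\le2\|Z\|\,\|y\|\,\|\lambda\|.\tag{20}$$

Taking $Z=0$ proves regularity.

In case (a), $\|\lambda\|^2\le\|Qy\|^2\le\kappa a$, and likewise $\|y\|^2\le\kappa a'$. Hence (20) gives $\|Z\|\ge1/\kappa$.

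In case (b), $\|\lambda\|^2=-\operatorname{Re}\lambda^*Qy\le\sqrt{\kappa aa'}$ and $\|y\|^2=\operatorname{Re}y^*G\lambda\le\sqrt{\kappa aa'}$. Hence $\|Z\|\ge\kappa^{-1/2}$.

(ii) Upper bounds for $\eta$:
For $s\ge3$, take

$$S=I_2,\qquad Q=G^{-1}=\begin{pmatrix}s&0\\0&1/s\end{pmatrix},\qquad Z=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

When $S$ is replaced by $S+tZ$, the determinant of (19) is

$$\det\big(Q+(I+tZ)Q(I+tZ)\big)=t^4+(s-1/s)^2t^2+4 .$$

This verifies Assumption 2.2(b). The polynomial has a purely imaginary root with $|t|\le\sqrt8/(s-1/s)\le4/s$. The bounds in (a) hold for $s<\kappa$, and those in (b) hold for $s^2<\kappa$. Without bounds, $s$ is arbitrary. This proves (a)–(c).

Finally, (1) is regular when $S$ and the Hessian are positive definite. The choice $B_1=0$, $B_2=I$, $C=G^{-1}$ embeds the example above in it. □

After rescaling the multiplier, elliptic control problems with Tikhonov parameter $\alpha$ satisfy the bounds in (a) with $\kappa$ proportional to $\alpha^{-1/2}$, independently of the mesh. On the class defined by these bounds, the RT threshold is $\ln(1/\alpha)/(2\ln(1/r))+\mathcal O(1)$. For fixed $r\le1/2$ and small $\alpha$, the best algorithm needs on the order of $r\alpha^{-1/2}$ products per digit in the worst case.

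**Comments & Discussion:**

- Condition (c) of Theorem 3.5 can be tested on any irreducible triangular form. If the second condition in (2) is absent, it asks in each diagonal block for a nonzero $D$ that makes $DK_j'$ sectorial for $j\le p$ and accretive for $j>p$. For fixed $\theta$, these are linear matrix inequalities of size at most $d$.
- Definition 4.1 does not charge for work with $K(X(1))$. This strengthens the lower bounds. It also means that the upper bound counts products and is not a bound on running time.
- The hard KKT problems have a large number $m$ of controls. They are consistent with the efficiency of the algorithm in [11] for small $m$, since its pre-processing uses $\mathcal O(m)$ subsolves.
- The lower bounds are worst-case statements about the stated classes of matrices. A particular discretization may be easier, and a method may exploit information beyond Definition 4.1. Indefinite PDE blocks and nonsymmetric subsolvers, which [11] allows, are not classified here.
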